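# Neural Networks and Rational Łukasiewicz Logic: A Proof by Slicing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Amato, Di Nola and Gerla showed that three classes of functions from $[0,1]^n$ to $[0,1]$ coincide: those computed by multilayer perceptrons with truncated identity activation and rational weights, the continuous piecewise linear functions with rational coefficients, and the truth tables of Rational Łukasiewicz formulas. We give a short, self-contained proof. The graphs of the linear pieces of a function cut the region below it into convex cells, and the function is the sum of the vertical thicknesses of these cells. Neither the min–max representation theorem nor a triangulation is needed.

## I. INTRODUCTION

A network with truncated identity activation can be read as a formula of many-valued logic, and a formula can be wired as a network. It is natural to ask exactly which functions can be described in these two ways.

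Castro and Trillas [2] related such networks to Łukasiewicz calculus. In [1, Theorem III.6] it is shown that, for rational weights, the networks compute precisely the rational McNaughton functions, which are the truth tables of Rational Łukasiewicz logic [3]. Translations between networks and formulas have since been studied further [4], [5]. The hard step is a different one: to build a network or a formula from a function that is only known to be continuous and piecewise linear. In [1] this step is delegated to a min–max representation theorem from [6].

In this note we replace that theorem by an identity, Lemma III.2, whose proof consists of applying the intermediate value theorem and adding the lengths of some intervals.

The ingredients of the identity have appeared elsewhere. Zanotti [7] uses the same arrangement of hyperplanes in $\mathbb R^{n+1}$, and bounds the number of linear regions of a function by counting its facets. Our summands are familiar from the layer-cake formula for the discrete Choquet integral, and Islam et al. [8] use them to write that integral as a network. We have not found these ideas combined into a proof of the representation theorem, and this combination is our contribution.

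## II. FORMULAS AND PIECEWISE LINEAR FUNCTIONS

Fix $n\ge1$. Rational Łukasiewicz formulas are generated from variables $X_1,\dots,X_n$ by the connectives $\neg$, $\oplus$ and $\delta_m$ ($m=1,2,\dots$).

*Definition II.1:* The *truth tables* are the functions $[0,1]^n\to[0,1]$ obtained from the coordinates $x_1,\dots,x_n$ by finitely many applications of
$$\neg g=1-g,\qquad g\oplus h=\min(1,g+h),\qquad \delta_m g=g/m .$$

The constants $1=x_1\oplus\neg x_1$ and $0=\neg1$ are truth tables. If $g$ and $h$ are truth tables, so are
$$g\ominus h=\neg(\neg g\oplus h)=\max(0,g-h),\qquad g\wedge h=g\ominus(g\ominus h)=\min(g,h).$$

*Definition II.2:* A continuous function $f:[0,1]^n\to[0,1]$ is a *rational McNaughton function* if there is a finite set $P$ of affine functions with rational coefficients such that, at each point $\mathbf x$, some $p\in P$ satisfies $f(\mathbf x)=p(\mathbf x)$. We call $P$ a *set of pieces* of $f$.

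Earlier representations of piecewise linear functions follow three main routes.

- *Hats.* The function is a sum of Schauder hats over a triangulation of the cube. This is Mundici's proof [9] of McNaughton's theorem [10], the case of integer coefficients.
- *Gluing.* The cube is divided into polyhedra on which the pieces have a fixed order, and the local formulas are joined. Dubuc and Poveda [11] do this with a Chinese remainder theorem for MV-algebras and a result on ideals from [12].
- *Minima and maxima.* The function is a maximum of minima of its pieces, or dually [6], [13], [14, Section 5.2]. This is the shortest route we know. It rests on a two-point lemma: for all $\mathbf x,\mathbf y$, some piece is at least $f$ at $\mathbf x$ and at most $f$ at $\mathbf y$. The lemma is proved by comparing slopes along a segment, or by induction on the number of separating hyperplanes.

The third route needs the two-point lemma because a minimum chosen to match $f$ at one point must be shown to stay below $f$ at all other points. Our terms vanish wherever they are not needed, so no such comparison arises. We also never have to determine the regions on which $f$ is affine.

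## III. NETWORKS, FUNCTIONS AND FORMULAS COINCIDE

Let $\psi(t)=\min(1,\max(0,t))$. A *rational network* is a multilayer perceptron with inputs $x_1,\dots,x_n\in[0,1]$ and one output neuron, in which every neuron computes
$$\psi(w_1g_1+\dots+w_kg_k+b),\qquad w_i,b\in\mathbb Q, \tag{1}$$
from the values $g_1,\dots,g_k$ of the preceding layer.

If each $g_i$ is a coordinate or is computed by a rational network, then (1) is computed by a rational network too. Indeed, we bring the networks to a common depth using $\psi(g)=g$, place them side by side with zero weights between them, and add one neuron. Hence the functions computed by rational networks form the smallest class that contains the coordinates and is closed under (1).

### A. Functions of one variable

For $n=1$, ordinary interpolation gives a single hidden layer, as in [1, Theorem III.2]. We record this for completeness; the general proof does not use it.

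*Proposition III.1:* For every rational McNaughton function $f:[0,1]\to[0,1]$ there are rationals $0=r_0<\dots<r_m=1$ such that all $f(r_k)$ are rational and
$$f(x)=f(0)\,\psi(1)+\sum_{k=1}^m\bigl(f(r_k)-f(r_{k-1})\bigr)\,\psi\!\left(\frac{x-r_{k-1}}{r_k-r_{k-1}}\right).$$

*Proof:* Take $0$, $1$ and the points of $(0,1)$ where two distinct pieces agree. These points are rational, and so are the values of $f$ there. The finitely many sets $\{f=p\}$ partition $(r_{k-1},r_k)$ into relatively closed sets, so one of them is the whole interval. Thus both sides are affine on each $[r_{k-1},r_k]$, and they agree at every $r_k$. ■

### B. Functions of $n$ variables

Let $f$ be a rational McNaughton function, and let $P$ be a set of pieces of $f$ to which we have added the zero function. The region below $f$ is
$$U=\{(\mathbf x,t)\in[0,1]^n\times\mathbb R \mid 0<t<f(\mathbf x)\},$$
and the *cell* of a subset $S\subseteq P$ is
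$$C_S=\{(\mathbf x,t)\in[0,1]^n\times\mathbb R \mid t<p(\mathbf x)\text{ for all }p\in S,\ \ t>q(\mathbf x)\text{ for all }q\in P\setminus S\}.$$
The cells are convex and pairwise disjoint, and they cover all points that lie on the graph of no member of $P$.

Let $\mathcal S$ be the family of those $S$ for which $C_S$ meets $U$. Such an $S$ omits the zero function. It is also nonempty: for $(\mathbf x,t)\in C_S\cap U$, it contains any piece equal to $f$ at $\mathbf x$.

*Lemma III.2:* For every $\mathbf x\in[0,1]^n$,
$$f(\mathbf x)=\sum_{S\in\mathcal S}\ \min_{p\in S,\ q\in P\setminus S}\psi\bigl(p(\mathbf x)-q(\mathbf x)\bigr). \tag{2}$$

*Proof:* On a cell, $t$ differs from the value of every member of $P$, so the continuous functions $t$ and $f(\mathbf x)-t$ never vanish there. Since the cell is convex, each of them has constant sign on it. Therefore $C_S\subseteq U$ for every $S\in\mathcal S$.

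Now fix $\mathbf x$. Apart from the finitely many values $p(\mathbf x)$, the interval $(0,f(\mathbf x))$ is then the disjoint union of the slices
$$\Bigl\{\,t \ \Bigm|\ \max_{q\in P\setminus S}q(\mathbf x)<t<\min_{p\in S}p(\mathbf x)\Bigr\},\qquad S\in\mathcal S .$$
Each slice is a possibly empty interval of length at most $1$. Its length is therefore $\psi\bigl(\min_{p,q}(p(\mathbf x)-q(\mathbf x))\bigr)$, which is the summand in (2) because $\psi$ is nondecreasing. Adding the lengths gives (2). ■

The main theorem now follows. The equivalence of (a) and (b) is [1, Theorem III.6], and (c) is its logical form.

*Theorem III.3:* For every $n\ge1$ and $f:[0,1]^n\to[0,1]$, the following are equivalent:

- (a) $f$ is computed by a rational network;
- (b) $f$ is a rational McNaughton function;
- (c) $f$ is the truth table of a Rational Łukasiewicz formula.

*Proof:* (a)⇒(b). The coordinates are rational McNaughton functions. If $g_i$ has a set of pieces $P_i$, then (1) is continuous and agrees at each point with $0$, with $1$, or with one of the finitely many functions $\sum_i w_ip_i+b$, where $p_i\in P_i$.

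(b)⇒(a). Each $\psi(p-q)$ in (2) is a neuron. The minima are obtained by repeated use of
$$\min(g,h)=\psi\bigl(g-\psi(g-h)\bigr),\qquad g,h\in[0,1].$$
One last neuron adds them, since $f=\psi(f)$. If $\mathcal S$ is empty, this neuron has zero weights.

(c)⇒(a). Each connective is a neuron: $\neg g=\psi(1-g)$, $\ g\oplus h=\psi(g+h)$ and $\delta_mg=\psi(g/m)$.

(a)⇒(c). We show that (1) is a truth table whenever $g_1,\dots,g_k$ are. Put $g_0=1$ and $w_0=b$, choose a positive integer $N\ge\sum_{i=0}^k|w_i|$, and let
$$A=\sum_{w_i>0}\frac{w_i}{N}\,g_i,\qquad B=\sum_{w_i<0}\frac{|w_i|}{N}\,g_i .$$
For positive integers $a,c$, the term $\frac ac g_i$ is a sum of $a$ copies of $\delta_cg_i$. So $A$ and $B$ are (possibly empty) sums of truth tables. As $A,B\le1$, every $+$ in these sums may be replaced by $\oplus$, and hence $A$ and $B$ are truth tables. Finally, (1) equals
$$\psi\bigl(N(A-B)\bigr)=\underbrace{(A\ominus B)\oplus\dots\oplus(A\ominus B)}_{N\text{ times}}. \qquad ■$$

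*Remark III.4:* The theorem is unaffected by two common changes in the definitions.

- Biases may be restricted to the first layer, as in the displayed formula of [1]. The network built in (b)⇒(a) has no later biases, and all its later weights lie in $\{-1,0,1\}$.
- One may require $f$ to be affine, with rational coefficients, on each of finitely many polyhedra covering the cube. Such a function satisfies Definition II.2. Conversely, on each polyhedron where the members of $P$ have a fixed weak order, every summand of (2) is $0$ or a fixed difference $p-q$.

*Remark III.5:* The rescaling in (a)⇒(c) is routine, but it must precede the subtraction. For instance, $\psi(2\cdot1-2\cdot\frac12)=1$, whereas $(1\oplus1)\ominus(\frac12\oplus\frac12)=0$. Thus the last identity in the proof of [1, Lemma III.3] can fail for coefficients larger than $1$. We have not used it.

### C. Examples

1. For $f(x,y)=\max(x,y)$ take $P=\{0,x,y\}$. The family $\mathcal S$ consists of $\{x\}$, $\{y\}$ and $\{x,y\}$, and (2) reduces to
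$$\max(x,y)=\psi(x-y)+\psi(y-x)+\min(x,y).$$

2. The second example of [1] is $f=\min\bigl(1,\max(a,b),\max(c,d)\bigr)$, where $a=4x/3$, $b=2y$, $c=2x$ and $d=2-2y$. Take $P=\{0,1,a,b,c,d\}$. At a height $0<t<1$, the inequality $a>t$ forces $c>t$, and at least one of $b,d$ exceeds $t$. This leaves six cells below $f$, all of which occur at $t=1/2$:
$$\{1,b,d\},\quad\{1,b,c\},\quad\{1,b,c,d\},\quad\{1,a,b,c\},\quad\{1,a,c,d\},\quad\{1,a,b,c,d\}.$$
At $(x,y)=(0.3,0.9)$ the sixth, fourth and second have slices $(0,0.2)$, $(0.2,0.4)$ and $(0.4,0.6)$, and the others have empty slices. The lengths add up to $f(0.3,0.9)=0.6$.

## IV. CONCLUSIONS

The equivalence of rational networks, rational McNaughton functions and Rational Łukasiewicz formulas rests on one geometric fact: a convex set that misses the graph of a continuous function lies on one side of it.

Since the sum in (2) never exceeds $1$, it also gives the normal form
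$$f=\bigoplus_{S\in\mathcal S}\ \bigwedge_{p\in S,\ q\in P\setminus S}\psi(p-q).$$
If the pieces have integer coefficients, so do the differences $p-q$. For an affine function $\ell$ with integer coefficients, $\psi(\ell)$ is the truth table of a formula in $\neg$ and $\oplus$ alone [12, Lemma 3.1.9]. Together with that lemma, the normal form therefore yields McNaughton's original theorem as well.

Like [1, Theorem III.6], our theorem places no bound on the depth of the network. For ReLU networks two hidden layers are now known to suffice [15]. That stronger result takes a much longer argument, which starts from a representation of piecewise linear functions by maxima, and we neither use nor reprove it.
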